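\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Non-smooth Convex Optimization and Private ERM\\ by Convolution Smoothing, Faster than Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kulkarni, Lee and Liu solve private non-smooth Empirical Risk Minimization (ERM) by convolving the loss with a kernel and running an accelerated method on noisy averaged gradients. Acceleration is optimal for smooth functions. We ask whether it is optimal for functions that were made smooth by convolution, and show that it is not.

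For accuracy $\alpha$ in dimension $d$, we reduce the number of smoothed gradients from $d^{1/4}/\alpha$ to $\tO(d^{3/10}/\alpha^{4/5})$, with the same dependence on gradient noise up to logarithms. These exponents are tight. For deterministic algorithms that choose any rotation-invariant kernel at each step and receive the gradient to inverse-polynomial precision, the complexity is $\widetilde\Theta(\min\{\alpha^{-2},\,d^{3/10}\alpha^{-4/5},\,d\})$.

As an application, gradient perturbation attains nearly optimal private excess empirical risk on $N$ samples with $\tO(N^{7/5}/d^{1/20}+N^2/d)$ gradient queries. This improves the $N^{3/2}/d^{1/8}$ term of Kulkarni, Lee and Liu, which was the best known for this class of algorithms.
\end{abstract}

\section{Introduction}

Convolution is a standard way to trade sequential steps for larger batches in non-smooth optimization. Let $f$ be convex and $G$-Lipschitz near a convex set $\K\subset\R^d$ of diameter $D$, and suppose we want error $\alpha GD$. Averaging $f$ over a ball of radius $\alpha D$ changes it by at most $\alpha GD$ and makes it $O(G\sqrt d/(\alpha D))$-smooth. The gradient of the average is estimated by one batch of gradients at perturbed points. Duchi, Bartlett and Wainwright \cite{dbw12} showed that an accelerated method then needs $O(d^{1/4}/\alpha)$ batches. The same scheme, with the same step count, is used in distributed optimization \cite{sbb18} and in gradient-free optimization; see the recent survey \cite{ggd26}.

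The step count matters for privacy. In private ERM we are given a data set $S=\{s_1,\dots,s_N\}$ and want to
\[
\text{minimize}\quad \widehat F(x):=\frac1N\sum_{i=1}^N f(x,s_i)\quad\text{over}\quad x\in\K .
\]
A \emph{gradient perturbation} algorithm sees the data only through averages of gradients over random batches, each released with Gaussian noise. With $T$ steps and constant privacy parameters, the privacy analysis calls for batches of size about $N/\sqrt T$, so the cost is about $N\sqrt T$ gradients. Kulkarni, Lee and Liu \cite{kll21} obtained their subquadratic bound by combining convolution with the accelerated method AC-SA \cite{gl12}. Menart and Nikolov \cite{mn25} list that bound and the one of \cite{afkt21} as the best known for methods whose oracle answers are themselves private.

The meta algorithm of \cite{kll21} allows any sub-procedure to process the noisy gradients. AC-SA is an optimal choice if all we know about the objective is its smoothness constant. However, we also know that it is a convolution. This suggests the following question.
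\begin{quote}
\emph{Is a convolved function easier to minimize from its gradients than a general function of the same smoothness? How many smoothed gradients does non-smooth convex optimization need?}
\end{quote}
Tables~\ref{tab:steps} and~\ref{tab:erm} compare our answers with earlier bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Smoothed gradients & At $\alpha=d^{-1/2}$\\ \hline
Subgradient method & $1/\alpha^2$ & $d$\\ \hline
Cutting planes & $d$ & $d$\\ \hline
\cite{dbw12,kll21} & $d^{1/4}/\alpha$ & $d^{3/4}$\\ \hline
Ours & $d^{3/10}/\alpha^{4/5}$ & $d^{7/10}$\\ \hline
Our lower bound & $\min\{1/\alpha^2,\ d^{3/10}/\alpha^{4/5},\ d\}$ & $d^{7/10}$\\ \hline
\end{tabular}
\caption{Steps for error $\alpha GD$ when each step returns one gradient of a convolution. Logarithms are omitted. The lower bound is for deterministic algorithms.}
\label{tab:steps}
\end{table}

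\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Gradient complexity & At $d=N$\\ \hline
\cite{bfgt20} & $N^2$ & $N^2$\\ \hline
\cite{afkt21} & $N^2/\sqrt d$ & $N^{3/2}$\\ \hline
\cite{kll21} & $N^{3/2}/d^{1/8}+N^2/d$ & $N^{11/8}$\\ \hline
Ours & $N^{7/5}/d^{1/20}+N^2/d$ & $N^{27/20}$\\ \hline
\end{tabular}
\caption{Gradient perturbation algorithms for non-smooth private ERM with excess risk $\tO(GD\sqrt d/N)$, for constant $\epsilon$. Our bound is the smallest for $N^{4/7}\ll d\ll N^{4/3}$.}
\label{tab:erm}
\end{table}

\subsection{Our Contributions}

Write $\K_r$ for the set of points within distance $r$ of $\K$. A $(V,\zeta)$-oracle returns a gradient with light-tailed unbiased noise of variance $V$ and an arbitrary further error of norm at most $\zeta$ (Definition~\ref{def:oracle}).

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\alpha\in(0,1)$ and $r=\alpha D/2$, and let $f$ be convex and $G$-Lipschitz on $\K_r$. There are a rotation-invariant kernel $\nu_r$, supported in the ball of radius $r$, and an algorithm with the following guarantee. Given a $(V,\zeta)$-oracle for $f*\nu_r$ with $\zeta\le\alpha G/96$, it makes
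\[
\tO\left(\frac{d^{3/10}}{\alpha^{4/5}}+\frac{V}{\alpha^2G^2}\right)
\]
queries, and with probability at least $1-\eta$ it returns $x\in\K$ with $f(x)-\min_\K f\le\alpha GD$. The algorithm uses no randomness of its own.
\end{theorem}

The first term is smaller than $d^{1/4}/\alpha$ exactly when $\alpha<d^{-1/4}$, which is the whole range in which smoothing improves on the subgradient method. The theorem comes from a dimension-free result, Theorem~\ref{thm:regular}. For example, with $T$ exact gradients, the convolution of $f$ with $\N(0,\sigma^2I)$ can be minimized to error
\[
\tO\left(\frac{GD^4}{\sigma^3T^5}+\frac{GD^2}{\sigma T^{5/2}}\right),\qquad\text{whereas acceleration gives}\qquad O\left(\frac{GD^2}{\sigma T^2}\right).
\]

Next we show that no choice of radii or of kernel profiles does better. A \emph{convolution query} is a pair $(x,\mu)$, where $x\in\R^d$ and $\mu$ is a rotation-invariant probability measure with finite first moment and no atom at the origin. An answer of \emph{precision} $\zeta$ consists of the exact value $\E_{\xi\sim\mu}f(x+\xi)$ and any vector within distance $\zeta$ of $\E_{\xi\sim\mu}\nabla f(x+\xi)$.

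\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ such that the following holds. Let $\zeta\in(0,1/2]$, $k=\lceil C\log(d/\zeta)\rceil$ and $1\le T\le d/(6400k)$. For every deterministic algorithm that makes $T$ adaptive convolution queries, there are a convex $1$-Lipschitz $f$ on $\R^d$ and answers of precision $\zeta$ for which the output $\hat x$ satisfies
\[
f(\hat x)-\min_{\|x\|\le1}f(x)=\Omega\left(\frac1{k^2}\min\left\{\frac1{\sqrt T},\ \frac{d^{3/8}}{T^{5/4}}\right\}\right).
\]
\end{theorem}

The subgradient and center-of-gravity methods also run in this model when $\zeta\le\alpha/96$. So for every such $\zeta$ that is polynomial in $\alpha/d$, the deterministic complexity is
\[
\widetilde\Theta\big(\min\{\alpha^{-2},\ d^{3/10}\alpha^{-4/5},\ d\}\big).
\]

\begin{theorem}[DP-ERM]\label{thm:dp}
Let $\epsilon,\delta\in(0,1/2]$ and $\alpha=\sqrt{d\log(1/\delta)}/(\epsilon N)\le1$. Suppose every $f(\cdot,s)$ is convex and $G$-Lipschitz on $\K_{\alpha D}$. There is an $(\epsilon,\delta)$-differentially private gradient perturbation algorithm that makes
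\[
\tO\left(\frac{(\epsilon N)^{7/5}}{d^{1/20}}+\frac{\epsilon^2N^2}{d}\right)
\]
gradient queries and whose output $x$ satisfies $\E[\widehat F(x)-\min_\K\widehat F]=\tO(\alpha GD)$.
\end{theorem}

This risk is optimal up to logarithms \cite{bst14}; the risk in \cite{kll21} has no extra logarithms. We optimize the number of queries only. Each of our steps solves a convex quadratic program over $\K$ and computes an eigendecomposition. Theorem~\ref{thm:lower} does not cover randomized algorithms or anisotropic kernels, so we do not claim that the query bound in Theorem~\ref{thm:dp} is optimal.

\subsection{Our Techniques}

Let $\Phi$ be a convolution of $f$ at scale $\sigma$ per coordinate, and let $\Br$ be its Bregman divergence. We start from the inequality
\[
\|\nabla^2\Phi(y)-\nabla^2\Phi(x)\|_F^2\le\kappa\,\Br(y,x),\qquad \kappa=O(G/\sigma^3).
\]
It has no dimension factor, although the norm is the Frobenius norm. Its right side is a quantity that the usual analysis of acceleration discards.

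To halve an error $\Delta$ in $T$ steps, an accelerated method needs effective smoothness $L\approx\Delta T^2/D^2$. We keep a model of the Hessian and use it to predict gradients. A step with a good prediction behaves as if $\Phi$ were $L$-smooth. A bad prediction lets us reduce the squared Frobenius error of the model by about $L^2$. If the Hessian changes by a total of about $\kappa\Delta$ in squared norm, we expect $\kappa\Delta/L^2$ bad predictions. This is at most $T$ once $T^5\ge\kappa D^4/\Delta$.

Bounding the squared changes between consecutive iterates is not enough for this, because many small changes can add up in one direction. We therefore take the momentum from the iterates $1,2,4,\dots$ steps back. The analysis then controls the Hessian at every time scale, which bounds the Haar coefficients of the Hessian sequence. The model learns these coefficients. No line search on function values is needed, and this is what lets the method tolerate the privacy noise.

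For the lower bound we take a maximum of $R$ staggered pieces. Each piece is a Euclidean norm built on a chain of length $m$. After smoothing it behaves like a quadratic of curvature $1/(\sigma\sqrt m)$, and it hides the later pieces until its chain has been traversed. One more piece makes large kernels useless, provided $R$ is at most about $\sqrt d$. Smoothing couples distant coordinates of a chain, and we use an identity on the two-dimensional sphere to show that this coupling decays geometrically.

\subsection{Related Work}

Carmon et al.\ \cite{cjj23} need only $\tO(N^{4/3})$ gradient queries for $d\ge N$. This is fewer than in Theorem~\ref{thm:dp} when $d<N^{4/3}$. Their algorithm stores and reweights individual gradients before any noise is added, so it is not a gradient perturbation method; see \cite{mn25}. Similarly, the parallel methods of \cite{bjl19,cjj23} take $\tO(d^{1/3}/\alpha^{2/3})$ rounds but read many vectors per round. Theorem~\ref{thm:lower} shows that one smoothed gradient per round cannot match them deterministically.

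Two works are closest to our algorithm. Jiang and Mokhtari \cite{jm23} combine acceleration with online learning of the Hessian. Their rate $\tO(\sqrt d/T^{5/2})$ improves on acceleration once $T$ exceeds $d$, while our interest is in $T\ll d$. Karmarkar, O'Carroll and Sidford \cite{kos26} solve matrix games with a nearly optimal number of matrix-vector products. We take from them the ideas of charging failed steps to a Frobenius potential, and of tying each iterate to several earlier ones at dyadic distances so that a model can be reused. They work with exact products by one fixed matrix.

We also use optimistic acceleration \cite{cut19}, steps of prescribed length \cite{cjj20}, the momentum damping of \cite{chj22}, and Haar features for tracking a moving target \cite{zcp23}. The hard instance combines Nemirovski's staggered maximum \cite{nem94}, Nesterov's chain \cite{nes04}, a wall in the spirit of \cite{bjl19,mn25}, and the resisting rotation of \cite{cdhs20}.

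\subsection*{Road map}
Section~\ref{sec:prelim} collects standard facts, and Section~\ref{sec:hessian} proves the Hessian inequality. Sections~\ref{sec:alg}, \ref{sec:lower} and~\ref{sec:dp} prove Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:dp} in turn. The privacy calculation is in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\K\subset\R^d$ is compact and convex with diameter $D$, and $\Pi_\K$ is the Euclidean projection. For a symmetric matrix $M$, we write $[M]_+$ for its Frobenius projection onto the positive semidefinite cone. The notation $\tO$ hides factors polylogarithmic in the problem parameters, the inverse accuracy and the inverse failure probability.

\subsection{Convex Optimization}

The Bregman divergence of a differentiable convex function $\Phi$ is
\[
\Br_\Phi(y,x)=\Phi(y)-\Phi(x)-\ip{\nabla\Phi(x)}{y-x}.
\]
It is nonnegative, convex in $y$, and at most $\ip{\nabla\Phi(y)-\nabla\Phi(x)}{y-x}$.

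\begin{fact}[{\cite[Theorem 2.1.5]{nes04}}]\label{fact:coco}
If $h$ is convex and $\beta$-smooth on $\R^d$, then $\|\nabla h(y)-\nabla h(x)\|^2\le2\beta\,\Br_h(y,x)$.
\end{fact}

\begin{definition}[Oracle]\label{def:oracle}
A $(V,\zeta)$-oracle for $\Phi$ answers a query $x\in\K$ with $\nabla\Phi(x)+\xi+b$. Here $\|b\|\le\zeta$, and conditionally on the past, $\E\xi=0$ and $\E\exp(\|\xi\|^2/V)\le e$. The case $V=0$ means $\xi=0$.
\end{definition}

\begin{fact}[Concentration]\label{fact:conc}
\leavevmode
\begin{enumerate}
\item[(a)] \cite{lns12} If real martingale differences satisfy $\E[\exp(X_t^2/a^2)\mid\text{past}]\le e$, then $\Pr[\sum_{t\le T}X_t>\lambda a\sqrt T]\le e^{-\lambda^2/3}$.
\item[(b)] \cite{pin94} If martingale differences in $\R^d$ satisfy $\|X_t\|\le a$, then $\Pr[\|\sum_{t\le T}X_t\|>\lambda a\sqrt T]\le2e^{-\lambda^2/2}$.
\item[(c)] \cite[Theorem 5.1.4]{ver18} If $\xi$ is uniform on the sphere of radius $\sigma\sqrt d$ in $\R^d$ and $F$ is $2$-Lipschitz, then $\Pr[|F(\xi)-\E F(\xi)|>\lambda\sigma]\le2e^{-c_0\lambda^2}$ for an absolute constant $c_0>0$.
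\end{enumerate}
\end{fact}

\subsection{Differential Privacy}

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(S)\in O]\le e^\epsilon\Pr[\mathcal M(S')\in O]+\delta$ for every event $O$, whenever $S'$ is obtained by replacing one element of $S$.

\begin{fact}\label{fact:dp}
\leavevmode
\begin{enumerate}
\item[(a)] \cite[Theorem A.1]{dr14} Let $\epsilon_0<1$. Adding Gaussian noise of standard deviation greater than $a\sqrt{2\log(1.25/\delta_0)}/\epsilon_0$ to each coordinate of a statistic of $\ell_2$-sensitivity $a$ is $(\epsilon_0,\delta_0)$-DP.
\item[(b)] \cite{bbg18} Let $\epsilon_0\le1$. Running an $(\epsilon_0,\delta_0)$-DP mechanism on a uniformly random subset of $B$ of the $N$ samples is $(2\epsilon_0B/N,\delta_0)$-DP.
\item[(c)] \cite[Theorem 3.20]{dr14} For every $\delta'>0$, the adaptive composition of $n$ mechanisms that are each $(\epsilon_1,\delta_0)$-DP is $(\epsilon_1\sqrt{2n\log(1/\delta')}+n\epsilon_1(e^{\epsilon_1}-1),\ n\delta_0+\delta')$-DP.
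\end{enumerate}
\end{fact}

\section{The Hessian of a Convolution}\label{sec:hessian}

\begin{definition}[Regular function]
A convex $C^2$ function $\Phi$ on $\R^d$ is $(G,\beta,\kappa)$-regular if for all $x,y$,
\[
\|\nabla\Phi(x)\|\le G,\qquad\|\nabla^2\Phi(x)\|_F\le\beta,\qquad\|\nabla^2\Phi(y)-\nabla^2\Phi(x)\|_F^2\le\kappa\,\Br_\Phi(y,x).
\]
\end{definition}

For a density $p$, let $\psi=-\nabla p/p$ be its score. We use two densities for which $\E_{\xi\sim p}[\psi(\xi)\psi(\xi)^\top]=\sigma^{-2}I$, and we call $\sigma$ the \emph{scale}. The first is $\N(0,\sigma^2I)$. The second is the $C^1$ density $p_a(z)\propto(1-\|z\|^2/a^2)_+^2$. Under $p_a$, the variable $u=\|\xi\|^2/a^2$ has law $\mathrm{Beta}(d/2,3)$, so
\[
\sigma^{-2}=\frac{16}{da^2}\,\E\frac{u}{(1-u)^2}=\frac{2(d+4)}{a^2}.
\]

\begin{lemma}\label{lem:regular}
Let $f$ be convex and $G$-Lipschitz on $\R^d$, and let $p$ be either density above, with scale $\sigma$. Then $\Phi=f*p*p$ is $(G,\ G/\sigma,\ 2G/\sigma^3)$-regular.
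\end{lemma}

\begin{proof}
Let $\xi\sim p$, and let $U$ be any square-integrable random vector. By Cauchy--Schwarz, each row of $\E[U\psi(\xi)^\top]$ has norm
$\sup_{\|v\|=1}\E[U_i\ip v{\psi(\xi)}]\le(\E U_i^2)^{1/2}/\sigma$. Summing the squares gives
\begin{equation}\label{eq:bessel}
\|\E[U\psi(\xi)^\top]\|_F^2\le\sigma^{-2}\,\E\|U\|^2 .
\end{equation}
Let $h=f*p$, which is convex and $G$-Lipschitz. Differentiating the kernel shows that $h$ and $\Phi$ are $C^2$, with
\[
\nabla^2h(x)=\E[\nabla f(x+\xi)\psi(\xi)^\top],\qquad\nabla^2\Phi(x)=\E[\nabla h(x+\xi)\psi(\xi)^\top].
\]
By \eqref{eq:bessel} both Hessians have Frobenius norm at most $G/\sigma$. In particular $h$ is $(G/\sigma)$-smooth. Applying \eqref{eq:bessel} and then Fact~\ref{fact:coco},
\[
\|\nabla^2\Phi(y)-\nabla^2\Phi(x)\|_F^2\le\frac{\E\|\nabla h(y+\xi)-\nabla h(x+\xi)\|^2}{\sigma^2}\le\frac{2G}{\sigma^3}\,\E\,\Br_h(y+\xi,x+\xi)=\frac{2G}{\sigma^3}\,\Br_\Phi(y,x).\qedhere
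\]
\end{proof}

The kernel of Theorem~\ref{thm:upper} is $\nu_r=p_{r/2}*p_{r/2}$. It replaces the uniform density on the same ball used in \cite{kll21}. If $f$ is given only on $\K_r$, we extend it for the analysis by $x\mapsto\inf_{y\in\K_r}f(y)+G\|x-y\|$. The values and gradients of $f*\nu_r$ on $\K$ do not depend on this extension. Jensen's inequality and Lemma~\ref{lem:regular} give
\begin{equation}\label{eq:nu}
f\le f*\nu_r\le f+Gr,\qquad f*\nu_r\text{ is }\big(G,\ O(G\sqrt d/r),\ O(Gd^{3/2}/r^3)\big)\text{-regular}.
\end{equation}

\section{A Faster Algorithm for Smoothed Functions}\label{sec:alg}

In this section $\Phi$ is $(G,\beta,\kappa)$-regular and $x^*$ minimizes it over $\K$. We write $\gap(x)=\Phi(x)-\Phi(x^*)$, $H(x)=\nabla^2\Phi(x)$ and $\Br=\Br_\Phi$. The algorithm runs in phases, each of which halves a bound $\Delta\le GD$ on the error.

\subsection{Algorithm}

A phase has $T=2^J\ge128$ iterations and uses the parameters
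\[
\theta=\frac{6J}T\le\frac12,\qquad L=\frac{J\Delta}{\theta^2D^2},\qquad\rho=\frac{4\theta D}{\sqrt T},\qquad J'=\Big\lceil\log_2\frac{2GD}\Delta\Big\rceil .
\]
They satisfy
\begin{equation}\label{eq:params}
TL\rho^2=16J\Delta,\qquad L\rho=\frac{2\Delta\sqrt T}{3D}.
\end{equation}
For $0\le j<J$, let $\pi_j$ be proportional to $2^{-j}$ with $\sum_j\pi_j=1$. Then $2^{-j-1}\le\pi_j\le2^{-j}$. The letter $I$ ranges over the dyadic subintervals of $\{1,\dots,T\}$. Each $t$ lies in $J+1$ of them.

\begin{algorithm}[h]
\caption{One phase}\label{alg:phase}
\textbf{Input:} $x_0\in\K$ with $\gap(x_0)\le\Delta$\;
Set $z_0=x_0$, $x_t=x_0$ for $t<0$, and $W_I=0\in\R^{d\times d}$ for all $I$\;
\For{$t=1,\dots,T$}{
$y_t=\sum_j\pi_jx_{t-2^j}$, \quad $c_t=(1-\theta)y_t+\theta z_{t-1}$, \quad $X_t=(1-\theta)y_t+\theta\K$\;
$w\leftarrow c_t$, \quad $\hat g\leftarrow0$, \quad $g\leftarrow\mathrm{Oracle}(w)$, \quad $\Lambda\leftarrow2^{J'}L$\;
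\While{$\Lambda>L$ and $\|w-c_t\|\le\rho$}{
$\Lambda\leftarrow\Lambda/2$, and then $(w,\hat g,g)\leftarrow\mathrm{Stage}(t,\Lambda,w,g)$\;}
Set $w_t=w$, $\hat g_t=\hat g$, $\Lambda_t=\Lambda$, $\gamma_t=L/\Lambda$\;
$\tilde g_t\leftarrow\mathrm{Oracle}(w_t)$, a fresh query\;
$z_t=\Pi_\K(z_{t-1}-\tilde g_t/(\theta\Lambda_t))$, \quad $x_t=(1-\gamma_t)y_t+\gamma_tw_t$\;}
\textbf{Return:} $\bar w=\sum_t\gamma_tw_t/\sum_t\gamma_t$\;
\end{algorithm}

\begin{algorithm}[h]
\caption{$\mathrm{Stage}(t,\Lambda,w,g)$}
$M_0=\sum_{I\ni t}W_I$, \quad $M\leftarrow[M_0]_+$\;
\Repeat{$\|q\|\le\Lambda\rho/8$}{
$w'\leftarrow\arg\min_{u\in X_t}\ \ip g{u-w}+\frac12(u-w)^\top M(u-w)+\frac\Lambda2\|u-c_t\|^2$\;
$s\leftarrow w'-w$, \quad $\hat g'\leftarrow g+Ms$, \quad $g'\leftarrow\mathrm{Oracle}(w')$, \quad $q\leftarrow g'-\hat g'$\;
\If{$\|q\|>\Lambda\rho/8$ (a mistake)}{
$M\leftarrow[M+\frac\Lambda{20}U]_+$, where $U=(qs^\top+sq^\top)/(2\|q\|\|s\|)$\;}}
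$W_I\leftarrow W_I+(M-M_0)/(J+1+\Lambda^2/L^2)$ for all $I\ni t$\;
\textbf{Return:} $(w',\hat g',g')$\;
\end{algorithm}

All queries lie in $\K$. Define $v_t\in\K$ by $w_t=(1-\theta)y_t+\theta v_t$. We analyze a phase under three conditions, which we verify at the end of the section.
\begin{enumerate}
\item[(A)] $\kappa\rho^2\le L/1600$ and $\beta^2\le TL^2$.
\item[(B)] Every oracle answer is within $L\rho/64$ of the true gradient.
\item[(C)] $\sum_t\gamma_t\theta\ip{\nabla\Phi(w_t)-\tilde g_t}{v_t-x^*}\le J\Delta/4$.
\end{enumerate}

\subsection{A Single Stage}

Call $(w,\hat g,g)$ \emph{valid at level $\Lambda$} if $w\in X_t$, $g$ is an oracle answer at $w$, and
\begin{equation}\label{eq:valid}
\ip{\hat g+\Lambda(w-c_t)}{u-w}\ge0\ \text{ for all }u\in X_t,\qquad\|g-\hat g\|\le\Lambda\rho/8 .
\end{equation}
The first triple of an iteration is valid at level $2^{J'}L$, because \eqref{eq:params} gives
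\[
2^{J'}L\rho/8\ge\max\{3G/2,\ L\rho/4\}\ge G+L\rho/64 .
\]
Every trial $(w',\hat g')$ of a stage satisfies the first condition in \eqref{eq:valid}, by the optimality of $w'$. So a stage at level $\Lambda$ returns a triple that is valid at level $\Lambda$.

\begin{lemma}\label{lem:stage}
Assume (A) and (B). A stage at level $\Lambda$ that starts from $w$ terminates. If it makes $k$ mistakes, returns $w'$, and ends with matrix $M$, then
\[
\|H(w')-H(w)\|_F\le\frac{\sqrt{L\Lambda}}{40},\qquad\frac{k\Lambda^2}{400}\le\|M_0-H(w)\|_F^2-\|M-H(w)\|_F^2 .
\]
\end{lemma}

\begin{proof}
The stage starts from a triple $(w,\hat g,g)$ that is valid at level $2\Lambda$ and has $\|w-c_t\|\le\rho$. Consider any trial. Adding $\ip{\hat g+2\Lambda(w-c_t)}s\ge0$ and $\ip{\hat g'+\Lambda(w'-c_t)}{-s}\ge0$ gives
\[
s^\top Ms+\Lambda\|s\|^2\le\ip{\hat g-g+\Lambda(w-c_t)}s\le\tfrac54\Lambda\rho\|s\| .
\]
Since $M\succeq0$, we get $\|s\|\le\frac54\rho$ and $s^\top Ms\le\frac{25}{64}\Lambda\rho^2$. By (B),
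\begin{equation}\label{eq:secant}
\nabla\Phi(w')-\nabla\Phi(w)=Ms+q+e,\qquad\|e\|\le\Lambda\rho/32 .
\end{equation}
Taking the inner product with $s$,
\begin{equation}\label{eq:trial}
\Br(w',w)\le\tfrac12\Lambda\rho^2+\tfrac54\rho\|q\| .
\end{equation}
If the trial is accepted, then $\Br(w',w)\le\Lambda\rho^2$. Regularity and (A) give the first claim.

Suppose the trial is a mistake, so that $\Lambda\rho<8\|q\|$. Then $\|e\|\le\|q\|/4$, and \eqref{eq:trial} gives $\Br(w',w)\le6\rho\|q\|\le48\|q\|^2/\Lambda$. By convexity, the same bound holds for $\Br(u,w)$ at every $u$ on the segment from $w$ to $w'$. Let $\bar H$ be the average of $H$ over this segment. Regularity and (A) give
\[
\|(\bar H-H(w))s\|\le\tfrac54\sqrt{48\kappa\rho^2/\Lambda}\;\|q\|\le\|q\|/4 .
\]
The left side of \eqref{eq:secant} equals $\bar Hs$, so $(H(w)-M)s$ is within $\|q\|/2$ of $q$. Hence $s\ne0$, and
\[
\ip{H(w)-M}U=\frac{q^\top(H(w)-M)s}{\|q\|\|s\|}\ge\frac{\|q\|}{2\|s\|}\ge\frac\Lambda{20}.
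\]
As $\|U\|_F\le1$, adding $\frac\Lambda{20}U$ to $M$ reduces $\|M-H(w)\|_F^2$ by at least $\Lambda^2/400$. The projections do not increase this distance, because $H(w)\succeq0$. This proves termination and the second claim.
\end{proof}

\subsection{Utility}

\begin{lemma}\label{lem:utility}
Assume (A), (B) and (C). Then $\gap(\bar w)\le\Delta/2$, and
\begin{equation}\label{eq:budget}
\sum_t\sum_j2^{-j}\Br(x_{t-2^j},x_t)\le16J\Delta,\qquad\sum_t\gamma_t\Br(w_t,x_t)\le4J\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and let $\lambda=1/(\theta\Lambda_t)$. By \eqref{eq:valid}, $v_t=\Pi_\K(z_{t-1}-\lambda\hat g_t)$. The optimality conditions of the two projections, and Young's inequality, give
\begin{align*}
2\lambda\ip{\tilde g_t}{z_t-x^*}&\le\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2-\|z_t-z_{t-1}\|^2,\\
2\lambda\ip{\hat g_t}{v_t-z_t}&\le\|z_t-z_{t-1}\|^2-\|v_t-z_t\|^2-\|v_t-z_{t-1}\|^2,\\
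2\lambda\ip{\tilde g_t-\hat g_t}{v_t-z_t}&\le\lambda^2\|\tilde g_t-\hat g_t\|^2+\|v_t-z_t\|^2 .
\end{align*}
By \eqref{eq:valid} and (B), $\|\tilde g_t-\hat g_t\|\le5\Lambda_t\rho/32$. Add the three lines, multiply by $L\theta^2/2$, and use $\theta(v_t-z_{t-1})=w_t-c_t$:
\begin{equation}\label{eq:up}
\gamma_t\theta\ip{\tilde g_t}{v_t-x^*}+\frac L2\|w_t-c_t\|^2\le\frac{L\theta^2}2\big(\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2\big)+\frac{L\rho^2}{64}.
\end{equation}

Next we bound the corresponding term with the true gradient from below. Let $\bar\gap_t=\sum_j\pi_j\gap(x_{t-2^j})$. Since $\theta(v_t-x^*)=\theta(w_t-x^*)+(1-\theta)(w_t-y_t)$,
\[
\theta\ip{\nabla\Phi(w_t)}{v_t-x^*}\ge\theta\gap(w_t)+(1-\theta)\Big(\gap(w_t)-\bar\gap_t+\sum_j\pi_j\Br(x_{t-2^j},w_t)\Big).
\]
Expanding $\Phi$ around $x_t=(1-\gamma_t)\sum_j\pi_jx_{t-2^j}+\gamma_tw_t$ gives the identity
\[
\gamma_t(\gap(w_t)-\bar\gap_t)=\gap(x_t)-\bar\gap_t+(1-\gamma_t)\sum_j\pi_j\Br(x_{t-2^j},x_t)+\gamma_t\Br(w_t,x_t).
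\]
Put $Q_t=\frac12\sum_j\pi_j\Br(x_{t-2^j},x_t)+\gamma_t\Br(w_t,x_t)$. Either $\gamma_t=1$ and $w_t=x_t$, or $\gamma_t\le1/2$. In both cases the last two displays imply
\begin{equation}\label{eq:down}
\gamma_t\theta\ip{\nabla\Phi(w_t)}{v_t-x^*}\ge\theta\gamma_t\gap(w_t)+(1-\theta)\big(\gap(x_t)-\bar\gap_t+Q_t\big).
\end{equation}
Because $\gap\ge0$ on $\K$, we have $\sum_t(\bar\gap_t-\gap(x_t))\le\sum_j\pi_j2^j\gap(x_0)\le J\Delta$. Summing \eqref{eq:up} and \eqref{eq:down} over $t$, and using (C) and \eqref{eq:params}, we obtain
\[
\theta\sum_t\gamma_t\gap(w_t)+\frac12\sum_tQ_t+\frac L2\sum_t\|w_t-c_t\|^2\le J\Delta+\frac{L\theta^2D^2}2+\frac{TL\rho^2}{64}+\frac{J\Delta}4=2J\Delta .
\]
The bound $\sum_tQ_t\le4J\Delta$ gives \eqref{eq:budget}. If $\gamma_t<1$ then $\|w_t-c_t\|>\rho$, which can happen at most $4J\Delta/(L\rho^2)=T/4$ times. So $\sum_t\gamma_t\ge3T/4$, and by convexity $\gap(\bar w)\le2J\Delta/(\frac34\theta T)=4\Delta/9$.
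\end{proof}

\subsection{Query Complexity}

\begin{lemma}\label{lem:count}
Assume (A), (B) and (C). Then the phase makes at most $n_T:=T(J'+2)+800(J+2)T$ queries.
\end{lemma}

\begin{proof}
Apart from mistakes, an iteration makes at most $J'+2$ queries. It remains to count mistakes. The phase terminates by Lemma~\ref{lem:stage}, so we may compare the matrices $W_I$ with targets that are defined from the whole run.

Let $H_t=H(x_t)$, and let $H_I$ be the average of $H_t$ over $t\in I$. Set $W_I^*=H_I$ for the full interval, and $W_I^*=H_I-H_{\mathrm{parent}(I)}$ otherwise. Then $\sum_{I\ni t}W_I^*=H_t$. For a left sibling $I'$ and a right sibling $I''$ of length $2^j$,
\[
\|W_{I'}^*\|_F^2+\|W_{I''}^*\|_F^2=\tfrac12\|H_{I''}-H_{I'}\|_F^2\le2^{-j-1}\sum_{t\in I''}\|H_t-H_{t-2^j}\|_F^2 .
\]
By regularity and \eqref{eq:budget}, the potential $\Psi=\sum_I\|W_I-W_I^*\|_F^2$ is initially at most $\beta^2+8\kappa J\Delta$.

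Consider a stage of iteration $t$ at level $\Lambda$ that starts from $w$ and makes $k$ mistakes. Let $a=\Lambda/L\ge1$ and $n=J+1+a^2$, and let $Y=M-M_0$ at the end of the stage. The update of the $W_I$ decreases $\Psi$ by
\begin{align*}
\frac2n\ip{H_t-M_0}Y-\frac{J+1}{n^2}\|Y\|_F^2
&=\frac{2\ip{H(w)-M_0}Y-\|Y\|_F^2}n+\frac2n\ip{H_t-H(w)}Y+\frac{a^2}{n^2}\|Y\|_F^2\\
&\ge\frac{kL^2}{400(J+2)}-\frac{\|H_t-H(w)\|_F^2}{a^2}.
\end{align*}
For the first term we used Lemma~\ref{lem:stage} and $n\le(J+2)a^2$. For the other two we completed the square.

This stage and the later stages of the iteration lead from $w$ to $w_t$. By Lemma~\ref{lem:stage},
\[
\|H(w)-H(w_t)\|_F\le\sum_{i\ge0}\frac{\sqrt{2^{-i}L\Lambda}}{40}\le\frac{\sqrt{L\Lambda}}{10}.
\]
Hence $\|H_t-H(w)\|_F^2\le aL^2/50+2\kappa\Br(w_t,x_t)$. The stages of iteration $t$ have distinct values $a\in\{1/\gamma_t,2/\gamma_t,4/\gamma_t,\dots\}$. So their terms $\|H_t-H(w)\|_F^2/a^2$ sum to at most $L^2/25+\frac83\kappa\gamma_t\Br(w_t,x_t)$.

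Since $\Psi\ge0$, \eqref{eq:budget} shows that the total number of mistakes is at most
\[
\frac{400(J+2)}{L^2}\Big(\beta^2+19\kappa J\Delta+\frac{TL^2}{25}\Big).
\]
By \eqref{eq:params} and (A), $\kappa J\Delta=\kappa\rho^2TL/16\le TL^2/25600$. So the bracket is at most $2TL^2$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:regular}
Let $\Phi$ be $(G,\beta,\kappa)$-regular and let $\Delta_*>0$. Given a $(V,\zeta)$-oracle with $\zeta\le\Delta_*/(48D)$, we can find $x\in\K$ such that $\gap(x)\le\Delta_*$ with probability at least $1-\eta$. The number of queries is always at most
\[
\tO\left(1+\Big(\frac{\kappa D^4}{\Delta_*}\Big)^{1/5}+\Big(\frac{\beta D^2}{\Delta_*}\Big)^{2/5}+\frac{VD^2}{\Delta_*^2}\right),
\]
where the hidden factor is polylogarithmic in the displayed expression, $GD/\Delta_*$ and $1/\eta$.
\end{theorem}

\begin{proof}
Start anywhere in $\K$ and run phases with $\Delta=GD,GD/2,\dots$ while $\Delta>\Delta_*$. Let $\eta'$ be $\eta$ divided by the number of phases. In each phase take the least $T=2^J\ge128$ such that, for a large absolute constant $C$,
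\[
T^5\ge CJ^3\frac{\kappa D^4}\Delta,\qquad T^{5/2}\ge36J\frac{\beta D^2}\Delta,\qquad T\ge C\frac{VD^2}{\Delta^2}\log\frac{n_T}{\eta'} .
\]
Since $L=\Delta T^2/(36JD^2)$ and $\rho=24JD/T^{3/2}$, the first two inequalities give (A). We abort the phase and return $x_0$ if it attempts more than $n_T$ queries or meets a mistake with $s=0$. This gives the query bound.

With probability at least $1-\eta'/2$, Markov's inequality bounds the unbiased noise in all of these queries by $\sqrt{V\log(2en_T/\eta')}\le L\rho/128$. Also $\zeta\le L\rho/128$. So (B) holds for the queries made.

In (C), the errors of norm at most $\zeta$ contribute at most $T\theta\zeta D\le J\Delta/8$. Both $\gamma_t$ and $v_t$ are fixed before $\tilde g_t$ is drawn. So the unbiased noise contributes a sum of $T$ martingale differences, where queries that are not made count as zero. By Fact~\ref{fact:conc}(a), with probability at least $1-\eta'/2$ this sum is at most $\theta D\sqrt{3VT\log(2/\eta')}\le J\Delta/8$.

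On both events, imagine continuing the phase past the cap with exact gradients. The continued run satisfies (A), (B) and (C). By Lemmas~\ref{lem:stage} and~\ref{lem:count} it ends within $n_T$ queries, so the real run is not aborted. Lemma~\ref{lem:utility} shows that it halves $\Delta$. A union bound over the phases completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:regular} to $\Phi=f*\nu_r$ with $\Delta_*=\alpha GD/2$. By \eqref{eq:nu}, the error for $f$ is at most $\Delta_*+Gr=\alpha GD$. Moreover $\kappa D^4/\Delta_*=O(d^{3/2}/\alpha^4)$ and $\beta D^2/\Delta_*=O(\sqrt d/\alpha^2)$. These contribute $d^{3/10}\alpha^{-4/5}$ and $d^{1/5}\alpha^{-4/5}$ respectively.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\subsection{The Hard Function}

Let $k$ and $T$ be as in Theorem~\ref{thm:lower}, with $C$ large, and set
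\[
R=\min\Big\{T,\Big\lfloor\frac{\sqrt{d/k}}{80}\Big\rfloor\Big\},\qquad m=\Big\lceil\frac{4kT}R\Big\rceil,\qquad c=\frac{m^{-3/4}}{160},\qquad\gamma=\frac c{2R\sqrt{Rm}} .
\]
Then $R\ge1$, $4k\le m\le d/64$ and $4kT\le Rm\le5kT$.

The function uses three kinds of coordinates. Each block $b\in\{1,\dots,R\}$ has \emph{chain} coordinates $u^b\in\R^m$ and \emph{padding} coordinates $a^b\in\R^{2k+2}$. There are also \emph{wall} coordinates $a^0\in\R^{\lceil d/4\rceil}$. At least $T+1$ coordinates remain unused. Let
\[
q(u)=u^\top Au=\frac1{16}\sum_{i<m}(u_i-u_{i+1})^2,\qquad h(u,a)=\sqrt{q(u)+\|a\|^2}-cu_1 .
\]
The matrix $A$ is tridiagonal, its absolute row sums are at most $1/4$, and its trace is at most $m/8$. Define
\[
f(x)=\max\Big\{\max_{1\le b\le R}\big(h(u^b,a^b)-b\gamma\big),\ \ \|a^0\|-2R\gamma\Big\}.
\]
This function is convex and $2$-Lipschitz. We call the $R+1$ terms of the maximum its \emph{pieces}. By Cauchy--Schwarz,
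\begin{equation}\label{eq:cs}
u_m=0\quad\Longrightarrow\quad c|u_1|\le\frac{m^{-1/4}}{40}\sqrt{q(u)} .
\end{equation}
So $f(x)\ge-R\gamma$ whenever $u^R_m=0$. At the unit vector whose chain coordinates all equal $1/\sqrt{Rm}$, we have $f=-2R\gamma$. Therefore every $x$ with $u^R_m=0$ has error at least
\begin{equation}\label{eq:lbgap}
R\gamma=\frac{R^{3/4}}{320\,(Rm)^{5/4}}=\Omega\Big(k^{-13/8}\min\big\{T^{-1/2},\ d^{3/8}T^{-5/4}\big\}\Big).
\end{equation}

\subsection{What One Query Reveals}

In the next two lemmas, $\xi$ is uniform on the sphere of radius $\sigma\sqrt d$, for an arbitrary $\sigma>0$. Some coordinates are unused, so the used ones have a joint density. Hence, almost surely, a unique piece attains the maximum at $x+\xi$ and that piece is differentiable there.

Write $(\xi^u,\xi^a)$ for the chain and padding coordinates of $\xi$ in one block, and let $h_0=\E\,h(\xi^u,\xi^a)$. The first lemma shows that a smoothed piece can hardly be lowered before the end of its chain is known.

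\begin{lemma}\label{lem:block}
We have $h_0\le\sigma\sqrt m$. If $u_m=0$, then $\E\,h(u+\xi^u,\xi^a)\ge h_0-\sigma$.
\end{lemma}

\begin{proof}
Let $\tau=\sigma\sqrt m$, $n=(A^{1/2}\xi^u,\xi^a)$ and $z=(A^{1/2}u,0)$. Then $h_0=\E\|n\|$ and $\E\|n\|^2\le\sigma^2(m/8+2k+2)\le\tau^2$, which proves the first claim.

For the second claim we may assume $z\ne0$, by \eqref{eq:cs}. Write $z=\lambda n/\|n\|+z_\perp$ with $z_\perp\perp n$. The triangle inequality for the plane vectors $(\|n\|\pm\lambda,\|z_\perp\|)$ gives
\[
\tfrac12\big(\|n+z\|+\|n-z\|\big)\ge\sqrt{\|n\|^2+\|z_\perp\|^2}.
\]
The variable $\ip{z/\|z\|}n$ is a linear form of norm at most one in $\xi^u$. By rotation invariance, its absolute value is at most $|\xi^a_1|$ with probability at least $1/2$. In that case $\|z_\perp\|^2\ge\|z\|^2/2$. Also $\|n\|\le2\tau$ with probability at least $3/4$. So both events hold with probability at least $1/4$. Since $n$ is symmetric,
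\[
\E\|n+z\|-\E\|n\|\ge\frac14\cdot\frac{\|z\|^2/2}{4\tau+\|z\|}\ge\frac1{40}\min\Big\{\frac{\|z\|^2}\tau,\ \|z\|\Big\}.
\]
By \eqref{eq:cs}, it follows that
\[
\E\,h(u+\xi^u,\xi^a)-h_0\ge\frac1{40}\Big(\min\Big\{\frac{\|z\|^2}\tau,\|z\|\Big\}-m^{-1/4}\|z\|\Big)\ge-\frac{\tau}{160\sqrt m}\ge-\sigma.\qedhere
\]
\end{proof}

Number the chain coordinates $1,\dots,Rm$, block by block. Say that $x$ has \emph{progress at most $t$} if its padding coordinates, its wall coordinates, and its chain coordinates after the $t$-th are all zero.

\begin{lemma}\label{lem:chain}
Suppose $x$ has progress at most $t<Rm$. Then the part of $\E\nabla f(x+\xi)$ outside the first $t+k+1$ chain coordinates has norm at most $\zeta$.
\end{lemma}

\begin{proof}
The unused coordinates of the expected gradient vanish. So do its padding and wall coordinates, by symmetry under sign changes. Let $b$ be the block that contains chain coordinate $t+1$, and let $t'=t-(b-1)m$. Then $u^b_i=0$ for $i>t'$, and in particular $u^b_m=0$.

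\medskip\noindent\emph{Later blocks.}
By Fact~\ref{fact:conc}(c), with probability at least $1-2(R+1)e^{-c_0k}\ge1-\zeta/4$, every piece at $x+\xi$ is within $\sigma\sqrt k$ of its mean. On this event each piece with index greater than $b$ is at most $h_0+\sigma\sqrt k-(b+1)\gamma$. We claim that none of them attains the maximum.
\begin{itemize}
\item Suppose $4\sigma\sqrt k\le\gamma$. By Lemma~\ref{lem:block}, piece $b$ is at least $h_0-2\sigma\sqrt k-b\gamma$, which is larger.
\item Suppose $4\sigma\sqrt k>\gamma$. The wall coordinates $\xi^0$ satisfy $\E\|\xi^0\|\ge\E\|\xi^0\|^2/(\sigma\sqrt d)\ge\sigma\sqrt d/4$. So the wall piece exceeds $\sigma(\sqrt d/4-9R\sqrt k)$. Since $\sqrt m\le\sqrt d/8$ and $10R\sqrt k\le\sqrt d/8$, this is at least $\sigma(\sqrt m+\sqrt k)\ge h_0+\sigma\sqrt k$.
\end{itemize}
As $f$ is $2$-Lipschitz, the later blocks contribute a vector of norm at most $\zeta/2$.

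\medskip\noindent\emph{Block $b$.}
Let $y=u^b+\xi^u$. Split $\xi^a$ into $k+1$ pairs of coordinates, with squared norms $s_0,\dots,s_k$. Let $Y$ consist of $y_1$, $s_0$, and the coordinates of $x+\xi$ in the other blocks and in the wall. For $0\le j\le k$ and $t'<l\le m$, define
\[
\Gamma_j(l)=\sup_\varphi\big|\E\big[y_l\,\varphi(q(y)+s_1+\dots+s_j,\ Y)\big]\big|,
\]
where $\varphi$ ranges over Borel functions with $|\varphi|\le1/\sqrt{s_0}$. For these $l$ we have $y_l=\xi^u_l$. We will use Archimedes' theorem: one coordinate of a uniform point on the unit sphere in $\R^3$ is uniform on $[-1,1]$. First, it gives
\begin{equation}\label{eq:base}
\Gamma_j(l)\le\E\frac{|\xi^u_l|}{\sqrt{s_0}}=\int_0^1\frac{v\,dv}{\sqrt{1-v^2}}=1 .
\end{equation}

Now let $j\ge1$ and $l\ge t'+2$. Condition on all coordinates of $\xi$ except $\xi^u_l$ and the $j$-th pair. This fixes $Y$, and the three remaining coordinates are uniform on a sphere of some radius $\varrho$. So $v=y_l$ is uniform on $[-\varrho,\varrho]$, and $s_j=\varrho^2-v^2$. Consider the two polynomials in $v$
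\[
P=q(y)+s_1+\dots+s_{j-1},\qquad P_+=P+\varrho^2-v^2 .
\]
They agree at $v=\pm\varrho$. By substitution, $\int_{-\varrho}^\varrho\varphi(P_+,Y)P_+'\,dv=\int_{-\varrho}^\varrho\varphi(P,Y)P'\,dv$. Since $P'=2(Ay)_l$ and $P_+'=P'-2v$, removing the conditioning yields
\[
\E[y_l\,\varphi(P_+,Y)]=\E\big[(Ay)_l\,\big(\varphi(P_+,Y)-\varphi(P,Y)\big)\big].
\]
The matrix $A$ is tridiagonal with absolute row sums at most $1/4$, so
\[
\Gamma_j(l)\le\tfrac12\max_{|l'-l|\le1}\ \max\{\Gamma_j(l'),\Gamma_{j-1}(l')\}.
\]
Starting from \eqref{eq:base}, induction on $n$ gives $\Gamma_j(l)\le2^{-n}$ whenever $j\ge n$ and $l\ge t'+1+n$.

For $i\ge2$, the derivative of $f$ in $u^b_i$ at $x+\xi$ is
\[
(Ay)_i\cdot\frac{\mathbf 1\{\text{piece $b$ attains the maximum}\}}{\sqrt{q(y)+s_0+\dots+s_k}} .
\]
The fraction is an admissible $\varphi$ for $j=k$. So for $i\ge t'+k+2$, the expectation of this derivative is at most $2^{-k}$ in absolute value. These coordinates contribute norm at most $2^{-k}\sqrt d\le\zeta/2$.
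\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every admissible $\mu$ is a mixture of uniform measures on spheres of positive radius. So Lemma~\ref{lem:chain} holds for $\xi\sim\mu$ as well.

We choose the orthonormal directions that serve as coordinates of $f$ while the algorithm runs. Before query $i$, the first $t=(i-1)(k+1)$ chain directions have been fixed. When the query $(x_i,\mu_i)$ arrives, we fix the next $k+1$ chain directions orthogonally to $x_1,\dots,x_i$. After the output $\hat x$ is produced, we fix all remaining chain, padding and wall directions orthogonally to $x_1,\dots,x_T,\hat x$. This is possible because at least $T+1$ dimensions are unused.

In the final coordinates, $x_i$ has progress at most $t$. Since $\mu_i$ is rotation-invariant, the smoothed value and the chain coordinates of the smoothed gradient depend only on $\mu_i$ and on the first $t$ chain coordinates of $x_i$. These are known when the query is made. We return the exact value and the projection of the smoothed gradient onto the first $t+k+1$ chain directions. By Lemma~\ref{lem:chain}, this answer has precision $\zeta$.

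Since $T(k+1)<Rm$, the last chain coordinate of $\hat x$ is zero, and \eqref{eq:lbgap} bounds its error from below. Running the same construction with $f/2$ and halved answers gives a $1$-Lipschitz function.
\end{proof}

\section{Differentially Private ERM}\label{sec:dp}

We use the algorithm of Section~\ref{sec:alg} as the sub-procedure in the framework of \cite{kll21}. Let $r=\alpha D$ and $\Phi=\widehat F*\nu_r$. For a budget of $n$ oracle calls, set
\[
\epsilon_1=\frac\epsilon{2\sqrt{2n\log(2/\delta)}},\qquad B=\lceil\epsilon_1N\rceil\le N,\qquad\varsigma=\frac{6G\sqrt{\log(3n/\delta)}}{\epsilon_1N}.
\]
On a query $x$, the oracle draws a uniformly random set $\mathcal S\subset\{1,\dots,N\}$ of size $B$, an independent perturbation $y_i\sim\nu_r$ for each $i\in\mathcal S$, and $v\sim\N(0,\varsigma^2I)$. It returns
\[
\frac1B\sum_{i\in\mathcal S}\nabla f(x+y_i,s_i)+v .
\]
The following lemma is standard, and its proof is in Appendix~\ref{app}.

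\begin{lemma}\label{lem:dp}
Any algorithm that accesses the data only through at most $n$ calls to this oracle is $(\epsilon,\delta)$-DP. The oracle is a $(V,0)$-oracle for $\Phi$ with $V=O(G^2/B+d\varsigma^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Let
\[
n_0=\frac{d^{3/10}}{\alpha^{4/5}}+\frac1{d\alpha^2},\qquad n=\lceil\lambda n_0\rceil,\qquad\ell=\log(3n/\delta),
\]
where $\lambda\ge1$ is a polylogarithm in $N/\delta$, chosen below. We have $d\varsigma^2=O(G^2\alpha^2n\ell)$. Since $n\ge1/(d\alpha^2)$, we also have $1/B=O(\alpha\sqrt{n/d})=O(\alpha^2n)$. So $V=O(G^2\alpha^2n\ell)$.

Apply Theorem~\ref{thm:regular} with $\Delta_*=\alpha GD\sqrt{\lambda\ell}$ and $\eta=\alpha/2$. Then $VD^2/\Delta_*^2=O(n_0)$. By \eqref{eq:nu}, the other terms in its query bound are also $O(n_0)$. So the algorithm makes at most $n_0\cdot\mathrm{polylog}(N/\delta)$ oracle calls, where the polylogarithm does not depend on $\lambda$. We take $\lambda$ to be this polylogarithm, so that the number of calls is at most $n$. Privacy follows from Lemma~\ref{lem:dp}.

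The expected excess empirical risk is at most $\Delta_*+Gr+\eta GD=\tO(\alpha GD)$. The number of gradient queries is at most $Bn\le\epsilon N\sqrt n+n$. Finally,
\[
n=\tO\Big(\frac{(\epsilon N)^{4/5}}{d^{1/10}}+\frac{(\epsilon N)^2}{d^2}\Big),
\]
and $\epsilon N=\Omega(1)$ because $\alpha\le1$. Substituting gives the stated bound.
\end{proof}

\begin{thebibliography}{CDHS20}
\small
\bibitem[AFKT21]{afkt21} H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem[BBG18]{bbg18} B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. \emph{NeurIPS}, 2018.
\bibitem[BFGT20]{bfgt20} R. Bassily, V. Feldman, C. Guzm\'an, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}, 2020.
\bibitem[BJL+19]{bjl19} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
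\bibitem[BST14]{bst14} R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. \emph{FOCS}, 2014.
\bibitem[CDHS20]{cdhs20} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem[CHJ+22]{chj22} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. \emph{NeurIPS}, 2022.
\bibitem[CJJ+20]{cjj20} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem[CJJ+23]{cjj23} Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. \emph{FOCS}, 2023.
\bibitem[Cut19]{cut19} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
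\bibitem[DBW12]{dbw12} J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optimization}, 22(2), 2012.
\bibitem[DR14]{dr14} C. Dwork, A. Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.
\bibitem[GGD+26]{ggd26} A. Gasnikov, A. Gornov, D. Dvinskikh, et al. How to look inside the black box: A survey of Yu.~E.~Nesterov's contributions. arXiv:2611.07114, 2026.
\bibitem[GL12]{gl12} S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. \emph{SIAM J. Optimization}, 22(4), 2012.
\bibitem[JM23]{jm23} R. Jiang, A. Mokhtari. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. arXiv:2306.02212, 2023.
\bibitem[KLL21]{kll21} J. Kulkarni, Y. T. Lee, D. Liu. Private non-smooth empirical risk minimization and stochastic convex optimization in subquadratic steps. arXiv:2103.15352, 2021.
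\bibitem[KOS26]{kos26} I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
\bibitem[LNS12]{lns12} G. Lan, A. Nemirovski, A. Shapiro. Validation analysis of mirror descent stochastic approximation method. \emph{Mathematical Programming}, 134, 2012.
\bibitem[MN25]{mn25} M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
\bibitem[Nem94]{nem94} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10(4), 1994.
\bibitem[Nes04]{nes04} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Pin94]{pin94} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4), 1994.
\bibitem[SBB+18]{sbb18} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for non-smooth distributed optimization in networks. \emph{NeurIPS}, 2018.
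\bibitem[Ver18]{ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[ZCP23]{zcp23} Z. Zhang, A. Cutkosky, I. Paschalidis. Unconstrained dynamic regret via sparse coding. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:dp}}\label{app}

\emph{Privacy.} Let $\epsilon_0=\epsilon_1N/(2B)\le1/2$ and $\delta_0=\delta/(2n)$. For fixed perturbations, the batch average has sensitivity $2G/B$, and
\[
\varsigma>\frac{2G}{B}\cdot\frac{\sqrt{2\log(1.25/\delta_0)}}{\epsilon_0}.
\]
By Fact~\ref{fact:dp}(a) and (b), each call is $(\epsilon_1,\delta_0)$-DP. Now apply Fact~\ref{fact:dp}(c) with $\delta'=\delta/2$. The first privacy parameter is at most $\epsilon/2+2n\epsilon_1^2\le\epsilon$, and the second is $\delta$.

\medskip\noindent
\emph{Noise.} The answer has mean $\nabla\Phi(x)$. Let $\mu_i=\E\nabla f(x+y,s_i)$ for $y\sim\nu_r$. Reveal the sampled indices $i_1,\dots,i_B$ and their perturbed gradients $g_1,\dots,g_B$ one at a time. Let $\bar\mu_j$ be the average of $\mu_i$ over the indices that remain after $j$ draws. The Doob martingale of $\sum_jg_j$ has increments
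\[
(g_j-\bar\mu_{j-1})+\frac{B-j}{N-j}(\bar\mu_{j-1}-\mu_{i_j}),
\]
where the second term is absent for $j=B$. Each increment has norm at most $4G$. By Fact~\ref{fact:conc}(b), the sampling error $e$ of the batch average satisfies $\E\exp(B\|e\|^2/(CG^2))\le2$ for an absolute constant $C$. Likewise $\E\exp(\|v\|^2/(Cd\varsigma^2))\le2$. Since $\|e+v\|^2\le2\|e\|^2+2\|v\|^2$, Cauchy--Schwarz shows that Definition~\ref{def:oracle} holds with $V=4C(G^2/B+d\varsigma^2)$. \qed

\end{document}
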